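\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{assmp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathbb H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\sM}{\mathscr M}
\newcommand{\sN}{\mathscr N}
\newcommand{\sG}{\mathscr G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
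\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{No-shorting mean-variance portfolio selection under
regime-switching-induced price shocks and a random interest rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study mean-variance (MV) portfolio selection without short sales in a
jump-diffusion market whose stock prices also jump when the regime changes. Shi and
Xu solved this problem for Markovian coefficients and an interest rate that does not
depend on the regime. We remove both restrictions, keeping their boundedness and
nondegeneracy conditions. The efficient portfolios are generated by the unique
solution of an initial value problem in the space of portfolios, whose initial value
and vector field are given by stochastic Riccati equations. This is a continuous-time
form of Markowitz's critical line. We then give a necessary and sufficient condition
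for the frontier to be a half-line starting from a riskless point. For Markovian
coefficients and an interest rate spread $\eps$ between regimes, we construct a
hyperbola from at most $6\ell$ ordinary differential equations (ODEs), where $\ell$ is
the number of regimes. Under strict complementarity and non-resonance conditions, its
error at a fixed target above the riskless return is smaller than every power of
$\eps$. For a class of one-stock markets with constant coefficients, we determine the
logarithm of this error to leading order. Its order changes when a cycle of shocks can
bring wealth closer to its target.
\end{abstract}

\section{Introduction}
Markowitz \cite{Ma52} posed the single-period mean-variance (MV) problem and solved it
under a short-selling prohibition by the critical line method \cite{Ma56}. As the
target moves, one follows the unconstrained solution for the assets currently held and
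updates the list of these assets. In continuous time, Zhou and Li \cite{ZL} treated
the MV problem by stochastic linear-quadratic (LQ) control, and Zhou and Yin \cite{ZY}
added regime switching. Without constraints, the theory now covers general
semimartingale markets; see \v Cern\'y and Kallsen \cite{CK}, Jeanblanc, Mania,
Santacroce and Schweizer \cite{JMSS}, and \v Cern\'y, Czichowsky and Kallsen
\cite{CCK}.

The no-shorting problem was solved by Li, Zhou and Lim \cite{LZL} with two Riccati
equations. This description was extended to random coefficients by Hu and Zhou
\cite{HZ}, to semimartingales by Czichowsky and Schweizer \cite{CS13}, and to regime
switching and to jumps by Hu, Shi and Xu \cite{HSX,HSXj}. These solutions of the MV
problem rest on a deterministic interest rate. Subtracting the discounted target from
the wealth then leaves a positively homogeneous problem. Chen and Yao \cite{CY}
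approach a regime-switching market without shocks through a sign argument for the
candidate portfolio. Zhang, Li and Zhang \cite{ZLZ} allow a regime-dependent rate, but
apply the criterion to discounted wealth, which restores homogeneity.

Our starting point is the paper of Shi and Xu \cite{SX}, in which a change of regime
causes a jump in the stock prices; see also Wu, Li, Xiong and Zhang \cite{WLXZ} for
the unconstrained problem. Theorem 4.3 of \cite{SX} shows that the no-shorting
frontier is a half-line determined by $2\ell$ ordinary differential equations (ODEs).
It requires Markovian coefficients, the non-Markovian case being left open there, and
a regime-independent interest rate. For a random rate, existence and optimality
conditions are available from convex duality (Labb\'e and Heunis \cite{LH}, Donnelly
and Heunis \cite{DH}, Czichowsky and Schweizer \cite{CS12}) and from forward-backward
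variational inequalities (Zhang and Li \cite{ZhL}). As far as we know, these methods
have not produced a Riccati description of the frontier when homogeneity fails.

In this paper all coefficients, including the interest rate, are bounded predictable
processes, and the nondegeneracy condition of \cite{SX} is kept. We prove three
results.
\begin{enumerate}
\item The efficient portfolios are traced by a critical line equation driven by
Riccati equations. It is uniquely solvable, although its vector field is
discontinuous. It gives the value and slope of the frontier at every target other than
the mean return of the money account, and the curvature at all but countably many
targets (Theorem \ref{main}).
\item We determine exactly when the half-line conclusion of \cite{SX} holds (Theorem
\ref{half}). In an irreducible Markovian market with nondegenerate risk inside each
regime, a regime-independent rate is necessary. When an asset moves randomly only
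through shocks, it need not be.
\item In Markovian markets with a small interest rate spread $\eps$, finitely many
ODEs give the frontier up to $O(\eps^{2+p'})$ for every $p'<p$, under an explicit
condition of order $p$ (Theorem \ref{approx}). In a one-stock class, the error is
positive and its logarithm is asymptotic to an explicit multiple of either $L\log L$
or $L^2$, where $L=\log(1/\eps)$ (Theorem \ref{sharp}).
\end{enumerate}
The first result is exact but infinite-dimensional, while the third is
finite-dimensional but asymptotic. Besides Markowitz's idea, we use Robinson's normal
map \cite{Ro} and the differentiation of projections due to Mignot \cite{Mi} and
Haraux \cite{Ha}. The Riccati theory in Section \ref{sec:ric} is known in substance
\cite{CK,CS13,HSXj,JMSS}. We prove it in the form we need, with random cones and
formulas for the shadow prices.

Section \ref{sec:pf} describes the market and the feasible targets, and Section
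\ref{sec:ric} treats the Riccati equations. The no-shorting problem is solved in
Section \ref{sec:ns}. Section \ref{sec:small} deals with small spreads, and Section
\ref{sec:con} contains closing comments.

\section{Problem formulation and feasible targets}\label{sec:pf}
Fix $T>0$. Let $W$ be a Brownian motion in $\R^{n_1}$, and let $N$ be an independent
Poisson random measure with compensator $\nu(\mathrm de)\dd t$, where $\nu$ is finite.
The compensated measure is $\tilde N$. We use the augmented filtration of $(W,N)$ and
write $\E_t$ for conditional expectation at time $t$. The mark space $\cE$ is the
disjoint union of a Euclidean Borel set $\cE_0$ and the pairs $(i,j)$, $i\ne j$, of
regimes in $\cM=\{1,\dots,\ell\}$. Set $q^{ij}=\nu(\{(i,j)\})$. The regime $\alpha$
starts at $i_0$, and it moves from $i$ to $j$ when the mark $(i,j)$ arrives while
$\alpha_{t-}=i$. This is the setting of \cite{SX}, with all jump sources collected in
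one measure.

The letters $c,C$ denote positive constants that may change between lines. Relations
between processes hold almost everywhere, and we omit left limits in integrands and
feedback formulas. The drift of a process is the density of its predictable finite
variation part.

\subsection{Problem formulation}
There are $m$ stocks, with excess appreciation rate $\mu$, volatility $\sigma$,
ordinary relative jumps $\beta(e)$ for $e\in\cE_0$, and relative shocks $\gamma^{ij}$
at a switch from $i$ to $j$. The interest rate is $r$. Put
\[
\xi_t(e)=\beta_t(e)\ \ (e\in\cE_0),\qquad
\xi_t(i,j)=\one_{\{\alpha_{t-}=i\}}\gamma^{ij}_t,\qquad
b_t=\mu_t+\sum_{j\ne\alpha_{t-}}q^{\alpha_{t-}j}\gamma_t^{\alpha_{t-}j}.
\]
If $\pi$ is the vector of amounts held in the stocks, the wealth satisfies
\begin{equation}\label{wealth}
\mathrm dX=(rX+\pi^\top b)\dd t+\pi^\top\sigma\dd W
+\int_\cE\pi^\top\xi(e)\,\tilde N(\mathrm dt,\mathrm de),\qquad X_0=x.
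\end{equation}
The following is in force throughout.

\begin{assmp}\label{A1}
The coefficients $r,b,\sigma,\xi$ are bounded and predictable, and
$\Sigma:=\sigma\sigma^\top+\int\xi\xi^\top\dd\nu\ge\delta_0I_m$ for a constant
$\delta_0>0$.
\end{assmp}

We call the market \emph{Markovian} if the coefficients are Borel functions of
$(t,\alpha_{t-})$ and the mark. This is the case considered in \cite{SX}.

Let $\HH$ be the Hilbert space of predictable $\R^m$-valued processes with
$\|\pi\|^2=\E\int_0^T|\pi|^2\dd t<\infty$. We regard its elements as scalar functions
of $(t,\omega,k)$, where $k$ labels the stock. Inequalities, indicators and the parts
$\pi^\pm$ are understood accordingly. For a given $x>0$, the no-shorting MV problem is
\begin{equation}\label{MV}
\cV(z)=\inf\{\Var(X_T):\ \pi\in\HH,\ \pi\ge0,\ \E X_T=z\}.
\end{equation}
A minimizer is called efficient, and the frontier is the curve $(\sqrt{\cV(z)},z)$. In
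auxiliary problems the initial wealth may be any real number.

\begin{lemma}\label{norm}
If $\pi\in\HH$ and the wealth starts from $y\in\R$ at time $t$, then
\[
c\Big(y^2+\E_t\int_t^T|\pi|^2\dd u\Big)\le\E_tX_T^2\le
\E_t\sup_{t\le u\le T}X_u^2\le C\Big(y^2+\E_t\int_t^T|\pi|^2\dd u\Big).
\]
\end{lemma}
\begin{proof}
The upper bound is the usual estimate for a linear equation. For a large constant
$\theta$, the drift of $e^{\theta u}X_u^2$ is
\[
e^{\theta u}\big[(\theta+2r)X^2+2X\pi^\top b+\pi^\top\Sigma\pi\big]
\ge\tfrac12\delta_0|\pi|^2 .
\]
Integration gives the lower bound.
\end{proof}

\subsection{Feasibility and optimality conditions}
Write $X_T=xR+\cL\pi$, where $R=\exp\int_0^Tr\dd t$. By Lemma \ref{norm}, the linear
map $\cL:\HH\to L^2$ is bounded and bounded below. The \emph{adjoint process} of
$\zeta\in L^2$ is $Y_t=\E_t[\zeta\exp\int_t^Tr\dd u]$. It is the unique
square-integrable solution of the backward stochastic differential equation (BSDE)
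\[
\mathrm dY=-rY\dd t+Z^\top\dd W+\int U\,\tilde N(\mathrm dt,\mathrm de),
\qquad Y_T=\zeta.
\]
It\^o's formula for $XY$ gives
\begin{equation}\label{adj}
\E[\zeta X_T]=xY_0+\langle\cL^*\zeta,\pi\rangle,\qquad
\cL^*\zeta=bY+\sigma Z+\int\xi U\dd\nu .
\end{equation}

Put $\bar z=x\E R$ and $\psi=\cL^*1$. The set of feasible targets is
$I=\bar z+\{\langle\psi,\pi\rangle:\pi\ge0\}$, a translate of a convex cone in $\R$.
Hence every point of $I\setminus\{\bar z\}$ is interior to $I$, and
$[\bar z,\infty)\subset I$ if and only if
\begin{equation}\label{feas}
\psi^+\ne0 .
\end{equation}
For $z\in I$, problem \eqref{MV} minimizes the strongly convex functional $\E X_T^2$
over a nonempty closed convex set. So it has a unique solution, denoted by $\pi(z)$.

A \emph{box cone} is a product $\cC_t=\prod_k\cC_{k,t}$ whose factors are chosen
predictably from $\R$, $\R_+$ and $\{0\}$. Let $\HH_\cC=\{\pi\in\HH:\pi_t\in\cC_t\}$.
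For $\lambda\in\R$, the LQ problem
\begin{equation}\label{LQ}
\min_{\pi\in\HH_\cC}\E(X_T-\lambda)^2
\end{equation}
also has a unique solution. Half the gradient of its cost is the \emph{shadow price}
$\eta=\cL^*(X_T-\lambda)$. By convexity, $\pi\in\HH_\cC$ is optimal if and only if
\begin{equation}\label{KKT}
\eta_k=0\ \text{ where }\cC_k=\R,\qquad
\eta_k\ge0\ \text{ and }\ \eta_k\pi_k=0\ \text{ where }\cC_k=\R_+ .
\end{equation}
We write $J(\lambda)$ for the value of \eqref{LQ} when $\cC=\R^m_+$.

\section{Riccati equations and MV portfolio selection in a submarket}\label{sec:ric}
We first solve \eqref{LQ} for $\lambda=0$. Identify the signs $s=\pm$ with $\pm1$, and
put $f(y;p)=p_+(y^+)^2+p_-(y^-)^2$ for $p=(p_+,p_-)$. Define
\begin{align*}
H_s(v)={}&P_s|\sigma^\top v|^2+2s\,v^\top(P_sb+\sigma\Lambda_s)\\
&+\int\big[f(s+v^\top\xi;P+\Gamma)-P_s-\Gamma_s-2sP_sv^\top\xi\big]\dd\nu
\end{align*}
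and $H_s^*=\inf_{v\in\cC}H_s(v)$. Consider the pair of BSDEs
\begin{equation}\label{pair}
\mathrm dP_s=-(2rP_s+H_s^*)\dd t+\Lambda_s^\top\dd W
+\int\Gamma_s\,\tilde N(\mathrm dt,\mathrm de),\qquad P_{s,T}=1,\quad s=\pm .
\end{equation}

\begin{thm}\label{ric}
For every box cone $\cC$, \eqref{pair} has a unique solution with $P_\pm$ between two
positive constants and $\Lambda_\pm,\Gamma_\pm$ square-integrable. Each $H_s$ has a
unique minimizer $\hat v_s$ on $\cC$. Starting from wealth $y$ at time $t$, the
feedback
\begin{equation}\label{fb0}
\pi=\hat v_+X^++\hat v_-X^-
\end{equation}
minimizes $\E_tX_T^2$ over $\HH_\cC$, with minimum $f(y;P_t)$. The adjoint process of
$X_T$ and the shadow price are
\begin{equation}\label{sh0}
Y=P_+X^+-P_-X^-,\qquad
\eta=\tfrac12\nabla H_+(\hat v_+)X^++\tfrac12\nabla H_-(\hat v_-)X^- .
\end{equation}
\end{thm}

\begin{proof}
Apply the Meyer--It\^o formula to $(X^\pm)^2$ and then the product rule. If $P$
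satisfies \eqref{pair}, the drift of $f(X;P)$ is
\begin{equation}\label{drift}
X^2\big[H_s(\pi/|X|)-H_s^*\big]\ \text{ on }\{\sgn X=s\},\qquad
\int f(\pi^\top\xi;P+\Gamma)\dd\nu\ \text{ on }\{X=0\}.
\end{equation}
Here we used that $\sigma^\top\pi=0$ a.e.\ on $\{X=0\}$, by the occupation formula.

\textbf{Step 1: Truncation.} Replace $H_s^*$ by the minimum $H_s^n$ over $v\in\cC$ with
$|v|\le n$. The driver is now Lipschitz and vanishes at zero. Such a BSDE has a unique
square-integrable solution $(P^n,\Lambda^n,\Gamma^n)$ \cite{TL}, and \eqref{drift}
holds for it with $H^n_s$ in place of $H_s^*$.

For portfolios $\pi=v|X|$ with $v\in\cC$ and $|v|\le n$, the variable $\sup|X|$ has
all moments. So $f(X;P^n)$ is a submartingale, and it is a martingale for a measurable
selection of minimizers. Thus $P^n_{s,t}$ is the minimum of $\E_tX_T^2$ over these
portfolios, with $X_t=s$. It follows that $P^n_s$ decreases in $n$, and Lemma
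\ref{norm} gives $c\le P_s^n\le C$. These relations hold at jump times too, so they
hold for $P^n_{s,t-}+\Gamma^n_{s,t}(e)$ almost everywhere.

Whenever $P$ and $P+\Gamma$ lie in $[c,C]$, the function $H_s(v)-cv^\top\Sigma v$ is
convex, $H_s(0)=0$, and $|\nabla H_s(0)|\le C(1+|\Lambda_s|)$. Hence, with or without
truncation, the minimizer is unique and
\begin{equation}\label{Hb}
|\hat v_s|\le C(1+|\Lambda_s|),\qquad -C(1+|\Lambda_s|^2)\le\min H_s\le0 .
\end{equation}

\textbf{Step 2: Passage to the limit.} Since $H^n_s\le0$, It\^o's formula for
$(P^n_s)^2$ bounds $(\Lambda^n_s,\Gamma^n_s)$ in $L^2$. Pass to a subsequence with weak
limit $(\Lambda_s,\Gamma_s)$, and let $P_s=\lim P_s^n$. We obtain strong convergence by
Kobylanski's argument \cite{Ko}.

Drop the index $s$. For $n<n'$, the driver of $D=P^n-P^{n'}\ge0$ is at most
$C_1(1+|\Lambda^{n'}|^2)$. Let $\Upsilon(y)=(e^{\theta y}-1-\theta y)/\theta^2$ with
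$\theta=12C_1$, so that $\Upsilon''=1+\theta\Upsilon'\ge1$ on $\R_+$. It\^o's formula
for $\Upsilon(D)$ and the bound
$|\Lambda^{n'}|^2\le2|\Lambda^n-\Lambda^{n'}|^2+2|\Lambda^n|^2$ give
\[
\E\!\int_0^T\!\big(\tfrac12+4C_1\Upsilon'(D)\big)|\Lambda^n-\Lambda^{n'}|^2\dd t
+\tfrac12\|\Gamma^n-\Gamma^{n'}\|^2
\le C_1\E\!\int_0^T\!\Upsilon'(D)(1+2|\Lambda^n|^2)\dd t .
\]
Let $n'\to\infty$, using weak lower semicontinuity on the left. Then use
$|\Lambda^n|^2\le2|\Lambda^n-\Lambda|^2+2|\Lambda|^2$ on the right. We get
\[
\tfrac12\|\Lambda^n-\Lambda\|^2+\tfrac12\|\Gamma^n-\Gamma\|^2
\le C_1\E\int_0^T\Upsilon'(P^n-P)(1+4|\Lambda|^2)\dd t\longrightarrow0 .
\]
Along a further subsequence, the arguments of $H_s$ converge for a.e.\ $(t,\omega)$. By
\eqref{Hb}, the minimizers then stay bounded pointwise and the drivers are uniformly
integrable. So the drivers converge in $L^1$, and the limit solves \eqref{pair}.

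\textbf{Step 3: Verification and uniqueness.} Take any solution in the stated class.
For $\pi\in\HH_\cC$, \eqref{drift} and Lemma \ref{norm} show that $f(X;P)$ is a
submartingale.

By \eqref{Hb}, $\hat v_\pm\in\HH$. Under \eqref{fb0} the wealth equation is therefore a
Lipschitz equation driven by semimartingales, and it has a unique solution. For this
solution $f(X;P)$ is a nonnegative local martingale, so $\E X_\tau^2\le Cy^2$ for all
stopping times $\tau\in[t,T]$. Stop when $\int|\pi|^2\dd u$ reaches $n$, apply Lemma
\ref{norm} to $\pi\one_{[t,\tau]}$, and let $n\to\infty$. This gives $\pi\in\HH$. Hence
$f(X;P)$ is a martingale and \eqref{fb0} is optimal. Since $P_{s,t}$ is now identified
as a value, the solution is unique.

\textbf{Step 4: The shadow price.} Between the jumps of $N$, the optimal wealth is a
stochastic exponential and keeps its sign. If it jumps to zero, it stays there. Define
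$Y$ by \eqref{sh0}. On $\{\sgn X=s\}$, It\^o's formula and the identity
$y\,\partial_yf=2f$ give
\[
X\cdot(\text{drift of }Y+rY)
=X^2\big[H_s(\hat v_s)-\tfrac12\hat v_s^\top\nabla H_s(\hat v_s)-H_s^*\big].
\]
This vanishes because $\hat v_s$ minimizes $H_s$ on a cone. As $Y_T=X_T$ and
$\E\sup Y^2<\infty$, $Y$ is the adjoint process. Its integrands are
$Z=X\Lambda_s+P_s\sigma^\top\pi$ and
$U=\frac12\partial_yf(X+\pi^\top\xi;P+\Gamma)-P_sX$. Substituting them in \eqref{adj}
gives $\eta$.
\end{proof}

A \emph{submarket} is a predictable set $A$ of triples $(t,\omega,k)$. It corresponds
to the box cone with factor $\R$ on $A$ and $\{0\}$ off $A$. This cone is symmetric, so
interchanging $P_+$ and $P_-$ preserves \eqref{pair}. By uniqueness, $P_+=P_-=:P$. Put
\[
\sM=Pb+\sigma\Lambda+\int\Gamma\xi\dd\nu,\qquad
\sN=P\sigma\sigma^\top+\int(P+\Gamma)\xi\xi^\top\dd\nu .
\]
Let $\sN_A^{-1}$ be the inverse of the block of $\sN$ indexed by the stocks in $A$,
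padded with zeros. The driver of $P$ is then $2rP-\sM^\top\sN_A^{-1}\sM$. We add the
linear BSDE
\begin{equation}\label{g}
\mathrm dg=-(rg-\sM^\top\sN_A^{-1}\sG)\dd t+(\Lambda^g)^\top\dd W
+\int\Gamma^g\,\tilde N(\mathrm dt,\mathrm de),\qquad g_T=1,
\end{equation}
where $\sG=gb+\sigma\Lambda^g+\int\Gamma^g\xi\dd\nu$, and the number
\[
\kappa=1-\E\int_0^T\sG^\top\sN_A^{-1}\sG\dd t .
\]
In the notation of \cite{SX}, $g=Ph$ and $\kappa=P_0h_0^2+K_0$.

\begin{thm}\label{sub}
For every submarket $A$, \eqref{g} has a unique solution with $\E\sup g^2<\infty$ and
pathwise square-integrable integrands. The solution of \eqref{LQ} in $A$ and its shadow
price are
\begin{equation}\label{fb}
\pi=-\sN_A^{-1}(\sM X-\lambda\sG),\qquad \eta=\sN\pi+\sM X-\lambda\sG .
\end{equation}
The adjoint process of $X_T-\lambda$ is $PX-\lambda g$, and
\begin{equation}\label{val}
\E X_T=g_0x+\lambda(1-\kappa),\qquad
J_A(\lambda):=\E(X_T-\lambda)^2=P_0x^2-2\lambda g_0x+\kappa\lambda^2 .
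\end{equation}
Moreover $0\le\kappa\le1$, and $\kappa=1$ only if $\psi=0$ on $A$. If $\kappa<1$, the
least variance in $A$ at mean $z$ is
\begin{equation}\label{hyp}
\cV_A(z)=P_0x^2+\frac{(z-g_0x)^2}{1-\kappa}-z^2,
\end{equation}
attained by \eqref{fb} with $\lambda=(z-g_0x)/(1-\kappa)$.
\end{thm}

\begin{proof}
Let $(X,\pi)$ be optimal for $(x,\lambda)=(0,1)$, with adjoint process $Y$ and shadow
price $\eta$. Define $g=PX-Y$. The product rule and \eqref{adj} give
$\sG=\sM X+\sN\pi-\eta$ and show that $g$ has drift
\[
-rg+\sM^\top\sN_A^{-1}\sM X+\sM^\top\pi=-rg+\sM^\top\sN_A^{-1}\sG .
\]
Here we used $\sN_A^{-1}\sN\pi=\pi$ and $\sN_A^{-1}\eta=0$. So $g$ solves \eqref{g}.

For any solution $g$ and any portfolio in $A$, the drift of $gX$ is
$\sG^\top(\sN_A^{-1}\sM X+\pi)$. Take the optimal wealth of Theorem \ref{ric} started
from $1$ at time $t$, for which $\pi=-\sN_A^{-1}\sM X$. The drift vanishes and
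$\sup|gX|$ is integrable, so $g_t=\E_tX_T$. This proves uniqueness.

The optimizer is an orthogonal projection and hence is linear in $(x,\lambda)$.
Combining the cases $(0,1)$ and $(1,0)$ gives $Y=PX-\lambda g$ and the formula for
$\eta$. The condition $\eta=0$ on $A$ then gives $\pi$. The drift of $gX$ is now
$\lambda\sG^\top\sN_A^{-1}\sG$, which yields $\E X_T$. By \eqref{adj},
$\E[(X_T-\lambda)X_T]=x(P_0x-\lambda g_0)$. Formulas \eqref{val} and \eqref{hyp} follow.

Finally, $\kappa$ is the value for $(x,\lambda)=(0,1)$, so it lies in $[0,1]$. If
$\kappa=1$, then $\pi=0$ is optimal there, and its shadow price $-\psi$ vanishes on $A$.
\end{proof}

\begin{lemma}\label{ode}
Let $y_t$ take values in a finite set $\cS$ and move from $y$ to a Borel function
$y'=y'(t,y,e)$ when the mark $e$ arrives at time $t$. Suppose that the coefficients and
$A$ depend on $\omega$ only through $y_{t-}$. Then $P_t=P^{y_t}_t$, $g_t=g_t^{y_t}$ and
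$\kappa=\kappa_0^{y_0}$, where
\begin{equation}\label{odes}
\begin{cases}
-\dot P^y=2rP^y-\sM^\top\sN_A^{-1}\sM+\int(P^{y'}-P^y)\dd\nu,\\
-\dot g^y=rg^y-\sM^\top\sN_A^{-1}\sG+\int(g^{y'}-g^y)\dd\nu,\\
-\dot\kappa^y=-\sG^\top\sN_A^{-1}\sG+\int(\kappa^{y'}-\kappa^y)\dd\nu,\\
P_T^y=g^y_T=\kappa^y_T=1,\qquad y\in\cS .
\end{cases}
\end{equation}
Here $\sM,\sN,\sG$ are evaluated at $\Lambda=\Lambda^g=0$, $\Gamma=P^{y'}-P^y$ and
$\Gamma^g=g^{y'}-g^y$. The system has a unique solution with $P^y>0$, and
$c\le P^y\le C$.
\end{lemma}
\begin{proof}
The first right-hand side is locally Lipschitz for positive arguments. It equals
\[
2rP^y+\min_{v}\Big\{P^y(|\sigma^\top v|^2+2v^\top b)
+\int\big[P^{y'}(1+v^\top\xi)^2-P^y-2P^yv^\top\xi\big]\dd\nu\Big\},
\]
where $v$ is supported by $A$. At a largest component it is at most $2rP^y$. At a
smallest component it is at least $(2r-b^\top\Sigma^{-1}b)P^y$. Gronwall's inequality
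for $\max_yP^y$ and $\min_yP^y$ gives the bounds, and hence global existence. The other
two equations are linear. It\^o's formula and the uniqueness proved above identify the
solutions.
\end{proof}

\section{MV portfolio selection with no-shorting constraint and random interest rate}
\label{sec:ns}
We record a portfolio and its shadow price in the single process $w=\pi-\eta$. Let
$w^\circ\in\HH$ be this process for \eqref{fb0} and \eqref{sh0}, with $\cC=\R_+^m$ and
initial wealth $x$. For a submarket $A$, let $F(A)\in\HH$ be this process for
\eqref{fb}, with initial wealth $0$ and $\lambda=1$. Both are given by the Riccati
equations of Section \ref{sec:ric}. The \emph{critical line equation} is
\begin{equation}\label{CL}
\frac{\mathrm dw^\lambda}{\mathrm d\lambda}=F(A_\lambda),\qquad
A_\lambda=\{w^\lambda>0\},\qquad w^0=w^\circ .
\end{equation}
A solution is a locally absolutely continuous curve $\R\to\HH$ with this initial value
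that satisfies the equation for a.e.\ $\lambda$.

\begin{thm}\label{main}
Let Assumption \ref{A1} hold.
\begin{enumerate}
\item[(i)] Equation \eqref{CL} has a unique solution. It is Lipschitz and satisfies the
equation outside a countable set. For every $\lambda$, the portfolio $(w^\lambda)^+$
solves \eqref{LQ} with $\cC=\R^m_+$, and $(w^\lambda)^-$ is its shadow price.
\item[(ii)] For every $z\in I\setminus\{\bar z\}$ there is a unique
$\lambda=\lambda(z)$ with $z=g_0x+\lambda(1-\kappa)$, where $P,g,\kappa$ are those of
the submarket $A=A_\lambda$. For this $\lambda$ we have $\kappa<1$, the efficient
portfolio $\pi(z)=(w^\lambda)^+$ is given by the feedback \eqref{fb}, and
\begin{equation}\label{front}
\cV(z)=P_0x^2+\frac{(z-g_0x)^2}{1-\kappa}-z^2,\qquad \cV'(z)=2(\lambda-z).
\end{equation}
For all but countably many such $z$, we also have $\cV''(z)=2\kappa/(1-\kappa)$.
\end{enumerate}
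\end{thm}

\begin{proof}
\textbf{Step 1: An error bound.} Define the normal map
\[
\Psi(w,\lambda)=\cL^*(xR+\cL w^+-\lambda)-w^- .
\]
By \eqref{KKT}, $\Psi(w,\lambda)=0$ if and only if $w^+$ is the no-shorting optimizer
and $w^-$ is its shadow price. So $\Psi(\cdot,\lambda)$ has exactly one zero, which we
call $w^\lambda$. Theorem \ref{ric} gives $w^0=w^\circ$.

For $w_1,w_2\in\HH$ put $p=w_1^+-w_2^+$, $q=w_1^--w_2^-$, and
$D=\Psi(w_1,\lambda)-\Psi(w_2,\lambda)=\cL^*\cL p-q$. Since $pq\le0$ pointwise,
$c\|p\|^2\le\langle D,p\rangle$. Hence $\|p\|\le C\|D\|$, and then $\|q\|\le C\|D\|$.
In particular,
\begin{equation}\label{eb}
\|w-w^\lambda\|\le C\|\Psi(w,\lambda)\|\qquad(w\in\HH).
\end{equation}
Taking $w=w^{\lambda'}$ shows that $\lambda\mapsto w^\lambda$ is Lipschitz.

\textbf{Step 2: Existence and uniqueness.} Let $\tilde w$ be any locally absolutely
continuous curve. Then so is $\tilde w^+$, and both are differentiable a.e.\ because
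$\HH$ is a Hilbert space. At a point where both are differentiable, put $u=\tilde w'$
and $A=\{\tilde w>0\}$. By dominated convergence, the right and left derivatives of
$\tilde w^+$ are
\[
\one_Au+\one_{\{\tilde w=0\}}u^+\qquad\text{and}\qquad
\one_Au-\one_{\{\tilde w=0\}}u^- .
\]
They agree, so $(\tilde w^+)'=\one_Au$ and $(\tilde w^-)'=-\one_{A^c}u$. Therefore
\[
\frac{\mathrm d}{\mathrm d\lambda}\Psi(\tilde w^\lambda,\lambda)
=\cL^*\big(\cL(\one_Au)-1\big)+\one_{A^c}u .
\]
By \eqref{KKT} for the submarket $A$, this vanishes if and only if $u=F(A)$. Thus
$\tilde w$ satisfies the differential equation if and only if
$\Psi(\tilde w^\lambda,\lambda)$ is constant. The initial condition makes that constant
zero. So $w$ is the only solution of \eqref{CL}.

\textbf{Step 3: The exceptional set.} Fix $\lambda$ and $s=\pm1$, and write
$w=w^\lambda$. Consider the box cone with factor $\R$ on $\{w>0\}$, $\R_+$ on
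$\{w=0\}$ and $\{0\}$ on $\{w<0\}$. Let $p$ minimize $\E(\cL p-s)^2$ in this cone, and
put $q=\cL^*(\cL p-s)$ and $u=p-q$. By \eqref{KKT} and dominated convergence, as
$\theta\downarrow0$,
\[
(w+\theta u)^+=w^++\theta p+o(\theta),\qquad
(w+\theta u)^-=w^-+\theta q+o(\theta)\qquad\text{in }\HH .
\]
Hence $\Psi(w+\theta u,\lambda+s\theta)=o(\theta)$, and \eqref{eb} gives
$w^{\lambda+s\theta}=w+\theta u+o(\theta)$. So $w^\lambda$ and $(w^\lambda)^+$ have
one-sided derivatives everywhere.

For a real function, the points at which both one-sided derivatives exist and differ
form a countable set. Apply this fact to the coordinates of the two curves in an
orthonormal basis of their closed span, which is separable. Both curves are then
differentiable outside a countable set, and the computation of Step 2 applies at every
remaining point. This proves (i).

\textbf{Step 4: The frontier.} The shadow price $(w^\lambda)^-$ vanishes on
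$A_\lambda$. So $(w^\lambda)^+$ is also optimal in the submarket $A_\lambda$, and
Theorem \ref{sub} applies to it. Its terminal mean is
$\mathsf m(\lambda)=g_0x+\lambda(1-\kappa)$. The function $\mathsf m$ is Lipschitz, and
outside a countable set
\begin{equation}\label{mprime}
\mathsf m'(\lambda)=\E\,\cL\big(\one_{A_\lambda}F(A_\lambda)\big)=1-\kappa\ge0 .
\end{equation}
If $\kappa=1$, then $\psi=0$ on $A_\lambda$ and $\mathsf m(\lambda)=\bar z$. Thus
$\mathsf m$ is strictly increasing on $\{\mathsf m\ne\bar z\}$.

Let $X'_T$ be a no-shorting terminal wealth with mean $z'$. Optimality gives
$2\lambda(z'-\mathsf m(\lambda))\le\E(X_T')^2$. Letting $\lambda\to\pm\infty$, we find
$\inf\mathsf m\le z'\le\sup\mathsf m$ for all $z'\in I$. Consequently $\lambda(z)$
exists, is unique, and is continuous on $I\setminus\{\bar z\}$.

For every $z'\in I$ we have $\cV(z')+(\lambda-z')^2\ge J(\lambda)$, with equality at
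$z'=\mathsf m(\lambda)$. Hence $(w^{\lambda(z)})^+$ is efficient, and \eqref{hyp} gives
$\cV(z)$. The same inequality says that $2\lambda(z)$ is a subgradient at $z$ of the
convex function $\cV(z)+z^2$. This subgradient is continuous in $z$, so it is the
derivative. Differentiating the inverse of $\mathsf m$ by \eqref{mprime} gives $\cV''$.
\end{proof}

\begin{remark}
The hyperbola \eqref{hyp} of the stocks actually held is therefore tangent to the
no-shorting frontier. It has the same curvature except at countably many targets, which
play the role of Markowitz's corner portfolios.
\end{remark}

We next decide when the frontier is a half-line. Take $P,g,\kappa$ for the \emph{full
market}, in which $A$ always contains every stock, and put $h_0=g_0/P_0$ and
$K_0=\kappa-P_0h_0^2$. Let $\phi$ be the portfolio \eqref{fb} for
$(x,\lambda)=(h_0,1)$. By \eqref{val}, $K_0$ is the least mean square error in hedging
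the payoff $1$, and it is attained by $(h_0,\phi)$.

Let $\cC^\phi$ be the box cone with factor $\R$ on $\{\phi\ne0\}$ and $\R_+$ elsewhere.
Let $P^\phi_\pm$ solve \eqref{pair} for this cone, and let $u$ be the corresponding
portfolio \eqref{fb0} from the initial wealth $-h_0$.

\begin{thm}\label{half}
Let Assumption \ref{A1} and \eqref{feas} hold. The following are equivalent.
\begin{enumerate}
\item[(a)] There are $z_0\in\R$ and $a>0$ such that $\cV(z)=a(z-z_0)^2$ for all
$z\ge z_0$.
\item[(b)] $K_0=0$, $h_0\ne0$, $h_0\phi\ge0$ and $\phi+u\ge0$.
\end{enumerate}
In this case, let $p=P^\phi_{s,0}$ with $s=-\sgn h_0$. Then $z_0=x/h_0$, $ph_0^2<1$,
and for $z\ge z_0$,
\begin{equation}\label{line}
\cV(z)=\frac{p}{1-ph_0^2}(h_0z-x)^2,\qquad
\pi(z)=z_0\phi+\frac{z-z_0}{1-ph_0^2}(\phi+u).
\end{equation}
\end{thm}

\begin{proof}
\textbf{Step 1: (b) implies (a).} Put $z_0=x/h_0$, $\vartheta=\phi+u$ and
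$\zeta=\cL\vartheta-1$. Since $h_0R+\cL\phi=1$, we have $\zeta=-h_0R+\cL u$. Hence
$\E\zeta^2=ph_0^2$. By \eqref{KKT} for $\cC^\phi$, the process $\eta=\cL^*\zeta$ is
nonnegative and $\eta\phi=\eta u=0$.

For $\lambda\ge z_0$, the portfolio $z_0\phi+(\lambda-z_0)\vartheta$ is nonnegative and
satisfies $X_T-\lambda=(\lambda-z_0)\zeta$. By \eqref{KKT} it is the no-shorting
optimizer, so it is efficient for its own mean.

From $\E[\zeta\cL\vartheta]=0$ we get $\E\zeta=-ph_0^2$ and
$\E(\cL\vartheta)^2=1-ph_0^2$. If the latter were zero, then $\vartheta=0$ and
$-\psi=\eta\ge0$, contrary to \eqref{feas}. The mean and variance of $X_T$ are
therefore
\[
z_0+(1-ph_0^2)(\lambda-z_0)\qquad\text{and}\qquad ph_0^2(1-ph_0^2)(\lambda-z_0)^2 .
\]
This proves \eqref{line} and (a).

\textbf{Step 2: (a) implies (b).} Since $\cV(z_0)=0$, we have $xR+\cL\pi(z_0)=z_0$. By
Lemma \ref{norm}, a terminal wealth determines both its initial wealth and its
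portfolio. As $x>0$, it follows that
\[
z_0\ne0,\qquad K_0=0,\qquad h_0=x/z_0,\qquad \pi(z_0)=z_0\phi .
\]
In particular $h_0\phi\ge0$.

Let $z_0<z<z'$. The convex combination of $\pi(z_0)$ and $\pi(z')$ with mean $z$ has
variance $a(z-z_0)^2$, so it equals $\pi(z)$. Hence there is $\vartheta\in\HH$ with
\[
\pi(z)=z_0\phi+(1+a)(z-z_0)\vartheta\qquad(z\ge z_0).
\]
Letting $z\to\infty$ shows that $\vartheta\ge0$.

For large $z$, \eqref{front} gives $\lambda(z)-z_0=(1+a)(z-z_0)$, and thus
$X_T-\lambda=(\lambda-z_0)(\cL\vartheta-1)$. By \eqref{KKT},
$\eta=\cL^*(\cL\vartheta-1)$ is nonnegative and $\eta\,\pi(z)=0$. Both terms of $\pi(z)$
are nonnegative, so $\eta\phi=\eta\vartheta=0$. Finally,
$\vartheta-\phi\in\HH_{\cC^\phi}$ and $\cL\vartheta-1=-h_0R+\cL(\vartheta-\phi)$. Thus
$\vartheta-\phi$ satisfies the conditions \eqref{KKT} that characterize $u$. We conclude
that $\phi+u=\vartheta\ge0$.
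\end{proof}

For a deterministic interest rate, $K_0=0$, $h_0>0$ and $\phi=0$. Condition (b) then
holds automatically, and \eqref{line} gives \cite[Theorem 4.3]{SX}. The next result is
a converse.

\begin{coro}\label{conv}
Suppose that the market is Markovian, $\alpha$ is irreducible, \eqref{feas} holds, and
$\sigma\sigma^\top+\int_{\cE_0}\beta\beta^\top\dd\nu$ is positive definite. Then (a)
holds if and only if $r^i_t=r^j_t$ for all $i,j$ and a.e.\ $t$.
\end{coro}
\begin{proof}
Only necessity remains. If $K_0=0$, the adjoint process for $(x,\lambda)=(h_0,1)$
vanishes. By Lemma \ref{ode}, the wealth of $\phi$ is then $g_t/P_t=h_t^{\alpha_t}$,
with deterministic Lipschitz functions $h^i$. This process has no Brownian part and does
not jump at marks in $\cE_0$. Hence $\phi=0$ and
$h_t^{\alpha_t}=h_0\exp\int_0^tr\dd u$.

The right-hand side is continuous, and each regime has positive probability at each
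$t>0$. So $h^i=h^j$ whenever $q^{ij}>0$. By irreducibility all $h^i$ equal one function
$h$, which does not vanish, and $r^i=\dot h/h$.
\end{proof}

\begin{remark}
The definiteness condition in Corollary \ref{conv} cannot be dropped. Take constant
coefficients, $\ell=2$, $m=1$, $\sigma=\beta=0$, $r^1<r^2$ and
$-1<\gamma^{12}<0<\gamma^{21}$. For $j\neq i$ let $\mu^i=-\tilde q^i\gamma^{ij}$, where
$\tilde q^1>q^{12}>0$ and $0<\tilde q^2<q^{21}$.

The solution of $\dot h^i=r^ih^i-\tilde q^i(h^j-h^i)$, $h_T^i=1$, satisfies $h^1>h^2>0$
on $[0,T)$. So the portfolio $\phi=(h^j-h^i)/\gamma^{ij}$ in regime $i$ is positive and
replicates $1$, and $\cC^\phi=\R$. Thus $u=-a^iX$ with $a^i=\sM^i/\sN^i$. At time $T$ we
have $a^i>0$ and $1-a^i\gamma^{ij}=\tilde q^i/q^{ij}>0$. For small $T$ these
inequalities hold on $[0,T]$, so the wealth of $u$ stays negative and $u\ge0$. The
frontier is then a half-line, although the interest rate depends on the regime.
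\end{remark}

\section{MV portfolio selection with a small interest rate spread}\label{sec:small}
We begin with an estimate that holds under Assumption \ref{A1} alone. Fix a submarket
$A$ with $\kappa<1$ and a target $z\in I\setminus\{\bar z\}$. Put
$\hat\lambda=(z-g_0x)/(1-\kappa)$, denote the processes \eqref{fb} by
$\hat\pi^\lambda$ and $\hat\eta^\lambda$, and set
\[
\chi(\lambda)=\|(\hat\pi^\lambda)^-\|^2+\|(\hat\eta^\lambda)^-\|^2,\qquad
\chi_\Delta=\sup_{|\lambda-\hat\lambda|\le\Delta}\chi(\lambda).
\]

\begin{lemma}\label{post}
There are $c,C$, depending only on the constants of Lemma \ref{norm}, with the following
properties. If $C\chi_\Delta<(1-\kappa)\Delta^2$, then
\[
|\cV(z)-\cV_A(z)|+(1-\kappa)\|\pi(z)-\hat\pi^{\hat\lambda}\|^2\le C\chi_\Delta .
\]
If $A$ is the full market, then $\cV(z)-\cV_A(z)\ge c\chi(\hat\lambda)$.
\end{lemma}
\begin{proof}
Omit the superscript $\lambda$. The cost of any $\pi\in\HH$ in \eqref{LQ} is
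\begin{equation}\label{exp}
J_A(\lambda)+2\langle\hat\eta,\pi-\hat\pi\rangle+\E\big(\cL(\pi-\hat\pi)\big)^2 .
\end{equation}
The supports of $\hat\pi$ and $\hat\eta$ are disjoint. Taking $\pi=\hat\pi^+$ gives
$J\le J_A+C\chi$. For $\pi\ge0$, the middle term is at least
$-2\|\hat\eta^-\|\|\pi-\hat\pi\|$ and the last is at least $c\|\pi-\hat\pi\|^2$. Hence
$|J-J_A|\le C_0\chi$ for a constant $C_0$.

The function $J(\lambda)-(\lambda-z)^2$ is an infimum of affine functions, so it is
concave. It attains its maximum $\cV(z)$ at $\lambda(z)$. On the other hand,
\[
J_A(\lambda)-(\lambda-z)^2=\cV_A(z)-(1-\kappa)(\lambda-\hat\lambda)^2 .
\]
If $2C_0\chi_\Delta<(1-\kappa)\Delta^2$, the concave function is smaller at
$\hat\lambda\pm\Delta$ than at $\hat\lambda$. Thus $|\lambda(z)-\hat\lambda|<\Delta$,
and comparing the two maxima gives
\[
|\cV(z)-\cV_A(z)|\le C_0\chi_\Delta,\qquad
(1-\kappa)(\lambda(z)-\hat\lambda)^2\le2C_0\chi_\Delta .
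\]

At $\lambda=\hat\lambda$ put $\hat w=\hat\pi-\hat\eta$ and $p=\hat\pi^-+\hat\eta^-$.
Then $\hat w^+=\hat\pi+p$ and $\hat w^-=\hat\eta+p$, so
$\Psi(\hat w,\hat\lambda)=\cL^*\cL p-p$. The estimate for $\pi(z)$ now follows from
\eqref{eb} and the Lipschitz continuity of $w^\lambda$.

In the full market $\hat\eta=0$, and \eqref{exp} gives
$J(\hat\lambda)\ge J_A(\hat\lambda)+c\|\hat\pi^-\|^2$. This proves the last claim.
\end{proof}

\subsection{A finite system of ODEs}
From now on the market is Markovian and
\[
r^i_t=\bar r_t+\eps\rho^i_t,\qquad 0\le\eps\le1,
\]
with $\bar r$ and $\rho^i$ deterministic and bounded. The other coefficients in
\eqref{wealth} do not depend on $\eps$. Put $\bar h_t=\exp(-\int_t^T\bar r\dd u)$. We
assume \eqref{feas} at $\eps=0$ and fix $z>x/\bar h_0$. Since $\psi$ and $\bar z$ are
continuous in $\eps$, we have $z\in I\setminus\{\bar z\}$ for small $\eps$.

Let $\eps=0$ and $\cC=\R^m_+$. Substituting $P_{s,t}=P_{s,t}^{\alpha_t}$ turns
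\eqref{pair} into the $2\ell$ ODEs of \cite{SX}, which have a unique positive solution
by \cite[Theorem 4.1]{SX}. For $y=(i,s)$, the minimizer $\hat v_t^y$ in regime $i$ is
therefore deterministic and bounded, and so is
\[
d^y_t=\hat v^y_t-\tfrac12\nabla H_s(\hat v_t^y).
\]
When the mark $e$ arrives in state $y=(i,s)$, let $y'$ consist of the new regime and the
sign of $s+(\hat v^y_t)^\top\xi^i_t(e)$.

\begin{assmp}\label{A2}
There are $p>0$ and a set $\cS\subset\cM\times\{+,-\}$ containing $(i_0,-)$ with the
following properties. For all $y=(i,s)\in\cS$ and all $k$,
\[
\int_0^T|d^y_{k,t}|^{-p}\dd t<\infty,\qquad
\int_0^T\!\!\int_\cE\big|s+(\hat v_t^y)^\top\xi^i_t(e)\big|^{-p}\,
\nu(\mathrm de)\dd t<\infty ,
\]
and $y'\in\cS$ for a.e.\ $(t,e)$.
\end{assmp}

The first integral expresses strict complementarity. The second is a non-resonance
condition: one jump rarely puts the wealth very close to the discounted target. If the
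two quantities in absolute value are bounded away from zero, the assumption holds for
every $p$.

Let $y_t$ start from $(i_0,-)$ and follow these transitions, and set
\[
A=\{(t,\omega,k):d^{y_{t-}}_{k,t}>0\}.
\]
This submarket does not depend on $\eps$. For each $\eps$, Lemma \ref{ode} gives its
frontier $\cV_A^\eps$ and its efficient portfolio $\hat\pi^\eps(z)$ through at most
$6\ell$ ODEs.

\begin{thm}\label{approx}
In the setting of this subsection, let Assumption \ref{A2} hold. For every $0<p'<p$, as
$\eps\downarrow0$,
\[
|\cV^\eps(z)-\cV^\eps_A(z)|+\|\pi^\eps(z)-\hat\pi^\eps(z)^+\|^2=O(\eps^{2+p'}).
\]
If the assumption holds for every $p$, the error is smaller than every power of $\eps$.
\end{thm}

\begin{proof}
\textbf{Step 1: The unperturbed market.} Let $\eps=0$, and let $\Xi$ be the optimal
wealth of Theorem \ref{ric} started from $-1$. Then $y_t=(\alpha_t,\sgn\Xi_t)$. The
process $X-\lambda\bar h$ satisfies the wealth equation, so
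\[
w^\lambda_t=(\lambda\bar h_0-x)\,|\Xi_{t-}|\,d_t^{y_{t-}}
\qquad(\lambda>x/\bar h_0).
\]
For these $\lambda$ we thus have $A_\lambda=A$ and
$w^\lambda=\hat\pi^\lambda-\hat\eta^\lambda$. Since
$\mathsf m(x/\bar h_0)=x/\bar h_0<z$, Theorem \ref{main} gives $\kappa<1$ and
$\hat\lambda=\lambda(z)>x/\bar h_0$. Fix a compact neighbourhood
$\mathcal K\subset(x/\bar h_0,\infty)$ of this point.

By It\^o's formula and Assumption \ref{A2}, the drift of $|\Xi|^{-p}$ is at most
$|\Xi|^{-p}$ times a deterministic integrable function of time. Hence
$\sup_t\E|\Xi_t|^{-p}<\infty$, and
\begin{equation}\label{neg}
\sup_{\lambda\in\mathcal K}\sum_k\E\int_0^T|w_k^\lambda|^{-p}\dd t<\infty .
\end{equation}

\textbf{Step 2: Perturbation.} By Gronwall's inequality, the solution of \eqref{odes} is
Lipschitz in $\eps$, uniformly in time. So the coefficients in \eqref{fb} are bounded and
uniformly Lipschitz in $\eps$. Let $\hat w=\hat\pi^\lambda-\hat\eta^\lambda$ in the
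market with spread $\eps$, and keep $w=w^\lambda$ from Step 1. The usual moment estimates
for linear equations give, for every $q\ge2$ and uniformly in $\lambda\in\mathcal K$,
\[
\E\int_0^T|\hat w-w|^q\dd t\le C_q\eps^q .
\]

On $A$ we have $w>0$ and $\hat w=\hat\pi$. Off $A$ we have $w<0$ and $\hat w=-\hat\eta$.
Therefore, pointwise,
\[
(\hat\pi^-)^2+(\hat\eta^-)^2\le|\hat w-w|^2\one_{\{|\hat w-w|\ge|w|\}}
\le|\hat w-w|^{2+p'}|w|^{-p'} .
\]
H\"older's inequality and \eqref{neg} give $\sup_{\mathcal K}\chi=O(\eps^{2+p'})$. Both
$\kappa$ and $\hat\lambda$ are continuous in $\eps$, so Lemma \ref{post} applies with a
fixed small $\Delta$. Finally, replacing $\hat\pi^\eps(z)$ by its positive part does not
increase its distance from $\pi^\eps(z)\ge0$.
\end{proof}

\subsection{The sharp size of the error}
Suppose now that $m=n_1=1$, $\beta=0$, $\sigma^i>0$, all coefficients are constant in
time, and $\alpha$ is irreducible. Call $(i,j)$ an edge if $q^{ij}>0$. Let
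$a^i_t=\sM^i_t/\sN^i_t$ in the full market at $\eps=0$.

\begin{assmp}\label{A3}
We have $a_t^i>0$ and $a^i_t\gamma^{ij}<1$ for all $t\in[0,T]$ and all edges $(i,j)$.
The numbers
\[
\tilde\rho^i=\rho^i+\frac1{b^i}\sum_{j\ne i}q^{ij}\gamma^{ij}(\rho^j-\rho^i),
\qquad i\in\cM,
\]
are not all equal.
\end{assmp}

Note that $b^i=\sM^i_T>0$. The assumption holds, for instance, if all $\mu^i>0$, $\rho$
is not constant, and the shocks are small enough. Under it, the unconstrained optimizer
started from negative wealth is long-only at $\eps=0$. So the submarket $A$ of Theorem
\ref{approx} is the full market, and $\cV^\eps-\cV^\eps_A$ is the cost of prohibiting
short sales. Define
\[
\omega^{ij}_t=-\log(1-a_t^i\gamma^{ij}),\qquad
c_*=\max_{0\le t\le T}\max_{\mathfrak c}\frac1{|\mathfrak c|}
\sum_{(i,j)\in\mathfrak c}\omega_t^{ij},\qquad
\Theta=\int_0^T\max_i(\sigma^ia_t^i)^2\dd t,
\]
where $\mathfrak c$ runs over the simple directed cycles of edges. Thus $c_*$ is a
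maximum cycle mean, the quantity studied by Karp \cite{Ka}.

\begin{thm}\label{sharp}
In the setting of this subsection, let Assumption \ref{A3} hold, and put
$L=\log(1/\eps)$. Then $\cV^\eps(z)>\cV_A^\eps(z)$ for all small $\eps>0$, and as
$\eps\downarrow0$,
\[
-\log\big(\cV^\eps(z)-\cV^\eps_A(z)\big)\sim
\begin{cases}
L\log L/c_*,&c_*>0,\\
L^2/(2\Theta),&c_*\le0 .
\end{cases}
\]
\end{thm}

\begin{proof}
Let $\mathcal K$ be as in the previous proof. By Lemma \ref{post}, it suffices to prove
these asymptotics for $-\log\chi(\lambda)$, uniformly in $\lambda\in\mathcal K$. Such
$\lambda$ are positive. We write $a^\eps$ and $\omega^\eps$ for the quantities at spread
$\eps$. They differ from $a$ and $\omega$ by $O(\eps)$.

\textbf{Step 1: A scalar linear equation.} Put $k^i=\sG^i/\sM^i$ and
$D_t=\lambda k_t^{\alpha_t}-X_t$, where $X$ is the wealth under \eqref{fb}. Then
$\hat\pi=a^\eps D$, so $\chi$ is comparable to $\E\int_0^T(D^-)^2\dd t$. Let $B$ be the
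finite variation process with density $\lambda(\dot k^i-r^ik^i)$ in regime $i$ and jump
$\lambda(k^j-k^i)$ at a switch from $i$ to $j$. Variation of constants gives
\begin{equation}\label{D}
D_t=\frac{G_t}{G_s}D_s+\int_{(s,t]}\frac{G_t}{G_u}\dd B_u,\qquad
\log G_t=-M_t-\Omega_t+O(1),\qquad G_0=1 .
\end{equation}
Here $M_t=\int_0^t\sigma a^\eps\dd W$, $\Omega_t$ is the sum of $\omega^\eps$ over the
switches up to time $t$, and the $O(1)$ term is uniformly bounded. Given $\alpha$, $M$ is
a Gaussian martingale with $\langle M\rangle_T\le\Theta+C\eps$.

The functions $k^i$ are smooth in $(t,\eps)$ for small $\eps$, and they equal $\bar h$ at
$\eps=0$. Hence $c\le D_0\le C$. If $\mathsf n_t$ is the number of switches up to time
$t$, the variation of $B$ on $[0,t]$ is at most $C\eps(1+\mathsf n_t)$.

With $h^i=g^i/P^i$ we have
\[
k^i=h^i+\frac1{\sM^i}\sum_{j\ne i}q^{ij}P^j\gamma^{ij}(h^j-h^i),
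\]
and \eqref{odes} gives $\dot h^i_T=r^i$. Thus $k^i_T=1$ and
$\dot k^i_T=\bar r+\eps\tilde\rho^i$, so
\[
k^j_t-k^i_t=-\eps(T-t)(\tilde\rho^j-\tilde\rho^i)+O\big(\eps(T-t)^2\big).
\]
By irreducibility, some edge $(i_1,j_1)$ has $\tilde\rho^{j_1}>\tilde\rho^{i_1}$. For each
small fixed $\delta>0$, a switch along this edge at a time $\tau\in[T-2\delta,T-\delta]$
therefore has
\begin{equation}\label{down}
B_\tau-B_{\tau-}\le-c\eps .
\end{equation}
Below, $\theta>0$ is small and fixed. Constants may depend on $\theta$ and $\delta$, but
not on $\eps$.

\textbf{Step 2: Upper bound.} For the edge weights $\omega^{ij}_t-c_*^+$, every cycle has
nonpositive weight. Let $U^i_t$ be the largest weight of a simple path from $i$, the
empty path included. It is Lipschitz in $t$, and deleting cycles shows that
$\omega^{ij}_t-c_*^+\le U^i_t-U^j_t$. Summing along the path of $\alpha$ gives
\[
\sup_t\Omega_t\le(c_*^++C\eps)\mathsf n_T+C .
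\]
By \eqref{D}, the event $\mathcal B=\{\inf_tD_t<0\}$ therefore implies
\[
\sup_tM_t+(c_*^++C\eps)\mathsf n_T+\log(1+\mathsf n_T)\ge L-C .
\]
We use the bounds
\[
\PP(\mathsf n_T\ge n)\le\frac{C^n}{n!},\qquad
\PP\Big(\sup_tM_t\ge y\Big)\le\exp\Big(-\frac{y^2}{2(\Theta+C\eps)}\Big).
\]

If $c_*\le0$, then on $\mathcal B$ either $\mathsf n_T>L^3$ or $\sup M\ge(1-o(1))L$.
Hence
\[
\log\PP(\mathcal B)\le-(1-o(1))L^2/(2\Theta).
\]
If $c_*>0$ and $L$ is large, then on $\mathcal B$ either $\sup M\ge\theta L$ or
$\mathsf n_T\ge(1-2\theta)L/c_*$. Hence
\[
\log\PP(\mathcal B)\le-(1-2\theta-o(1))L\log L/c_* .
\]
All moments of $\sup|D|$ are bounded uniformly in $\eps$. So H\"older's inequality gives
$\chi\le C\PP(\mathcal B)^{1-\theta}$. Letting $\theta\downarrow0$ proves the upper bound
for $\chi$.

\textbf{Step 3: Bringing $D$ close to zero.} Put $t_1=T-3\delta$. We construct an event
$\mathcal B_1$, determined by time $t_1$, on which
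\begin{equation}\label{stage}
\alpha_{t_1}=i_1,\qquad \mathsf n_{t_1}\le CL,\qquad G_{t_1}\le C\eps,\qquad
\sup_{u\le t_1}G_{t_1}/G_u\le C .
\end{equation}
By \eqref{D}, these bounds imply $|D_{t_1}|\le C\eps L$.

Suppose first that $c_*\le0$. Approximate the maximizing regime in the definition of
$\Theta$ by a step function, and join its values by short paths of edges. For small
$\delta$ this gives a path from $i_0$ to $i_1$ on $[0,t_1]$ along which
$\int_0^{t_1}(\sigma a)^2\dd t>\Theta-\theta$. With a positive probability independent of
$\eps$, the chain visits the same regimes at nearly the same times, so that
$\langle M\rangle_{t_1}\ge\Theta-2\theta$. Require in addition that
\[
\big|M_t-L\langle M\rangle_t/\langle M\rangle_{t_1}\big|\le1\qquad(t\le t_1).
\]
Then \eqref{stage} holds. By the Cameron--Martin formula and symmetry, a Brownian motion
stays within distance $1$ of the line $u\mapsto vu$ on $[0,S]$ with probability at least
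$ce^{-v^2S/2}$, uniformly for bounded $S$. After a time change, this gives
\[
\PP(\mathcal B_1)\ge c\exp\Big(-\frac{L^2}{2(\Theta-2\theta)}\Big).
\]

Suppose next that $c_*>0$, and take $\theta<c_*$. By continuity, there are an interval
$[t_2,t_3]\subset(0,T)$ and a cycle of length $l$ such that, for small $\eps$, every lap
made within this interval adds at least $(c_*-\theta)l$ to $\Omega$. Choose $\delta$ so
that $t_3<t_1$. Require the chain to follow a fixed path to the cycle before $t_2$, to
make exactly $\lceil L/((c_*-\theta)l)\rceil$ laps in $[t_2,t_3]$, and to follow a fixed
path to $i_1$ before $t_1$. Require also that $\sup_{t\le t_1}|M_t|\le1$.

Then $\Omega_{t_1}\ge L-C$ and $\Omega_{t_1}-\Omega_u\ge-C$ for $u\le t_1$, so
\eqref{stage} holds. A prescribed sequence of $n$ switches in $[t_2,t_3]$ has probability
at least $c^{n+1}/n!$. Therefore
\[
\log\PP(\mathcal B_1)\ge-(1+o(1))\frac{L\log L}{c_*-\theta}.
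\]

\textbf{Step 4: Lower bound.} Require further that the only switch in $(t_1,T]$ is from
$i_1$ to $j_1$, at a time $\tau\in[T-2\delta,T-\delta]$, and that
\[
|W_t-W_{t_1}-\sqrt L\,(t-t_1)|\le1\qquad(t_1\le t\le T).
\]
Given $\mathcal B_1$, this has probability at least $ce^{-CL}$. On this event,
$\sigma a^\eps$ has uniformly bounded variation on $[t_1,T]$ and lies between two
positive constants. Integration by parts in $M$ gives
\[
ce^{-C\sqrt L(t-u)}\le G_t/G_u\le Ce^{-c\sqrt L(t-u)}\qquad(t_1\le u\le t\le T).
\]
Let $t\in[\tau,\tau+L^{-1/2}]$. By \eqref{down} and \eqref{D} with $s=t_1$,
\[
D_t\le C\eps Le^{-c\delta\sqrt L}+C\eps L^{-1/2}-c\eps\le-\tfrac12c\eps
\]
for large $L$. Hence $\chi\ge c\eps^2L^{-1/2}e^{-CL}\PP(\mathcal B_1)$. The factor in
front of $\PP(\mathcal B_1)$ is $e^{-O(L)}$, which is negligible on both scales. Letting
$\theta\downarrow0$ completes the proof.
\end{proof}

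\begin{remark}
Without shocks $c_*=0$, and the wealth comes close to its target only through a large
Brownian move. If $c_*>0$, repeated switching around one cycle is the likelier route, and
the cost of the constraint is much larger. Small positive shocks on all edges give an
example of this case.
\end{remark}

\section{Conclusions}\label{sec:con}
For bounded, nondegenerate predictable coefficients, the no-shorting MV problem with
regime-switching-induced shocks and a random interest rate is solved by a critical line
equation built from Riccati equations. The half-line found by Shi and Xu persists exactly
under the condition of Theorem \ref{half}. In Markovian markets satisfying Assumption
\ref{A2}, finitely many ODEs approximate the frontier for a small interest rate spread,
and Theorem \ref{sharp} shows that this approximation need not be exact. We have not
determined its sharp error for several stocks.

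\begin{thebibliography}{99}\small
\bibitem{CCK} A. \v Cern\'y, C. Czichowsky and J. Kallsen, Numeraire-invariant quadratic
hedging and mean-variance portfolio allocation, \emph{Math. Oper. Res.} 49 (2024).
\bibitem{CK} A. \v Cern\'y and J. Kallsen, On the structure of general mean-variance
hedging strategies, \emph{Ann. Probab.} 35 (2007).
\bibitem{CY} P. Chen and H. Yao, Continuous-time mean-variance portfolio selection with
no-shorting constraints and regime-switching, \emph{J. Ind. Manag. Optim.} 16 (2020).
\bibitem{CS12} C. Czichowsky and M. Schweizer, Convex duality in mean-variance hedging
under convex trading constraints, \emph{Adv. Appl. Probab.} 44 (2012).
\bibitem{CS13} C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz
problems, \emph{Ann. Appl. Probab.} 23 (2013).
\bibitem{DH} C. Donnelly and A. J. Heunis, Quadratic risk minimization in a
regime-switching model with portfolio constraints, \emph{SIAM J. Control Optim.} 50
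(2012).
\bibitem{Ha} A. Haraux, How to differentiate the projection on a convex set in Hilbert
space. Some applications to variational inequalities, \emph{J. Math. Soc. Japan} 29
(1977).
\bibitem{HSX} Y. Hu, X. Shi and Z. Q. Xu, Constrained stochastic LQ control with regime
switching and application to portfolio selection, \emph{Ann. Appl. Probab.} 32 (2022).
\bibitem{HSXj} Y. Hu, X. Shi and Z. Q. Xu, Comparison theorems for multi-dimensional BSDEs
with jumps and applications to constrained stochastic linear-quadratic control,
arXiv:2311.06512.
\bibitem{HZ} Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random
coefficients, and application to portfolio selection, \emph{SIAM J. Control Optim.} 44
(2005).
\bibitem{JMSS} M. Jeanblanc, M. Mania, M. Santacroce and M. Schweizer, Mean-variance
hedging via stochastic control and BSDEs for general semimartingales, \emph{Ann. Appl.
Probab.} 22 (2012).
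\bibitem{Ka} R. M. Karp, A characterization of the minimum cycle mean in a digraph,
\emph{Discrete Math.} 23 (1978).
\bibitem{Ko} M. Kobylanski, Backward stochastic differential equations and partial
differential equations with quadratic growth, \emph{Ann. Probab.} 28 (2000).
\bibitem{LH} C. Labb\'e and A. J. Heunis, Convex duality in constrained mean-variance
portfolio optimization, \emph{Adv. Appl. Probab.} 39 (2007).
\bibitem{LZL} X. Li, X. Y. Zhou and A. E. B. Lim, Dynamic mean-variance portfolio
selection with no-shorting constraints, \emph{SIAM J. Control Optim.} 40 (2002).
\bibitem{Ma52} H. Markowitz, Portfolio selection, \emph{J. Finance} 7 (1952).
\bibitem{Ma56} H. Markowitz, The optimization of a quadratic function subject to linear
constraints, \emph{Naval Res. Logist. Quart.} 3 (1956).
\bibitem{Mi} F. Mignot, Contr\^ole dans les in\'equations variationelles elliptiques,
\emph{J. Funct. Anal.} 22 (1976).
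\bibitem{Ro} S. M. Robinson, Normal maps induced by linear transformations, \emph{Math.
Oper. Res.} 17 (1992).
\bibitem{SX} X. Shi and Z. Q. Xu, Optimal mean-variance portfolio selection under
regime-switching-induced stock price shocks, arXiv:2507.19824.
\bibitem{TL} S. Tang and X. Li, Necessary conditions for optimal control of stochastic
systems with random jumps, \emph{SIAM J. Control Optim.} 32 (1994).
\bibitem{WLXZ} F. Wu, X. Li, J. Xiong and X. Zhang, Stochastic linear-quadratic control
problem for regime-switching jump-diffusion system and its application to finance,
arXiv:2609.27589.
\bibitem{ZhL} L. Zhang and X. Li, A regularized BSDE method for constrained mean-variance
portfolio selection, arXiv:2611.36038.
\bibitem{ZLZ} M. Zhang, X. Li and X. Zhang, Continuous-time mean-variance portfolio
selection reinforcement learning problems for a Markov regime-switching system with
no-shorting constraints, arXiv:2610.32301.
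\bibitem{ZL} X. Y. Zhou and D. Li, Continuous-time mean-variance portfolio selection: a
stochastic LQ framework, \emph{Appl. Math. Optim.} 42 (2000).
\bibitem{ZY} X. Y. Zhou and G. Yin, Markowitz's mean-variance portfolio selection with
regime switching: a continuous-time model, \emph{SIAM J. Control Optim.} 42 (2003).
\end{thebibliography}

\end{document}
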